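# A SHORT PROOF OF ALMOST SURE RECOVERY FOR GENERIC SIGNALS LINKED BY SPARSE FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sensors take separate linear measurements of two real vectors of length $N$, the second being the circular convolution of the first with an unknown $K$-sparse filter. Roy, Hormati, Lu and Vetterli showed that $2K+1$ measurements per sensor and $N+2K+1$ in total suffice for almost sure recovery. We prove this by an elementary parameter count, which also lowers the thresholds to $K+1$ and $N+K+1$, with no parity condition. We assume that the filtered vector almost surely has no vanishing Fourier coefficient, as is the case whenever the input and the non-zero filter coefficients have densities. The proof applies to almost every pair of sampling matrices. It establishes uniqueness and does not provide a fast decoder.

***Index Terms***: Almost Sure Recovery, Distributed Sensing, Parameter Counting, Sparse Filters

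## 1. INTRODUCTION

Suppose that one sensor observes the input of an unknown filter with $K$ non-zero coefficients, and another observes its output. Both signals have length $N$. Without communicating, the sensors send $M_1$ and $M_2$ linear measurements to a common decoder. Roy, Hormati, Lu and Vetterli [1] showed that nothing can be saved if every pair of signals must be recovered. Their main result [1, Proposition 2] is that continuously distributed signals can be recovered almost surely when

$$
M_1,M_2\ge\min\{2K+1,N\},\qquad M_1+M_2\ge\min\{N+2K+1,2N\}. \tag{1}
$$

Their proof uses the discrete Fourier transform (DFT). It identifies the filter from the low frequencies by the annihilating filter method, and then shares the other frequencies between the sensors. They also state, without proof, that a different argument replaces $2K$ by $K$ unless $N$ and $K+1$ are both even. The journal version [2] develops the almost sure bounds further. As we recall it, it has $K+1$ in place of $2K+1$ for even $K$, and $K+2$ for odd $K$.

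We obtain both (1) and the threshold $K+1$, for all parities, from a single observation. If a wrong signal gives the same measurements as the true one, then a column of the sampling matrix can be computed from the other columns and the wrong signal. When the columns eliminated in this way have more entries than the wrong signal has parameters, the sampling matrices lie in a set of measure zero. Our only assumption on the distribution is that the output almost surely has no zero DFT coefficient.

Two ideas are borrowed. The division into three kinds of error is that of Cover's random binning proof [3] of the Slepian–Wolf theorem [4]. The principle that $d+1$ generic measurements identify an object with $d$ parameters, and its proof by counting dimensions, are also well known. Versions exist for sparse vectors [5], analytic families [6, 7], rectifiable sets [8], algebraic varieties [9] and blind deconvolution [10]. We invoke none of these results. Our contribution is to carry out the count directly for the present model, where each measurement sees only one of the two signals.

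Section 2 recalls the model, and Section 3 briefly treats universal recovery. Section 4 gives the proof of the main result and compares it with the Fourier argument. Section 5 concludes.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

### 2.1. Correlation Model

Fix $1\le K\le N$. For $v\in\mathbb R^N$, let $C(v)$ be the circulant matrix with first column $v$. The circular convolution of $h$ and $v$ is then $C(h)v$.

**Definition 1 (Correlation Model [1])** *The set $\mathcal X$ consists of the pairs $x=(x_1,x_2)\in\mathbb R^N\times\mathbb R^N$ such that $x_2=C(h)x_1$ for some $h\in\mathbb R^N$ with exactly $K$ non-zero entries.*

We call these entries the *taps* of $h$. Since convolution is associative,

$$
C(x_2)=C(h)\,C(x_1). \tag{2}
$$

### 2.2. Distributed Sensing

Sensor $i$ transmits $A_ix_i$, where $A_i\in\mathbb R^{M_i\times N}$ is fixed in advance. A *competitor* of $x\in\mathcal X$ is a pair $x'\in\mathcal X$ with

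$$
x'\ne x,\qquad A_1x_1'=A_1x_1,\qquad A_2x_2'=A_2x_2.
$$

Let $B(A_1,A_2)$ be the set of all $x\in\mathcal X$ that have a competitor. Every other signal is determined by its measurements. The problem is to find pairs $(M_1,M_2)$ for which $B(A_1,A_2)$ can be made empty, or of probability zero.

## 3. UNIVERSAL RECOVERY

**Definition 2 (Universal Achievability [1])** *The pair $(M_1,M_2)$ is universally achievable if $B(A_1,A_2)$ is empty for some $A_1,A_2$.*

For completeness, we include the negative result of [1]. The argument is theirs, except that the choice of opposite filters replaces a rank computation.

**Proposition 1** *The pair $(M_1,M_2)$ is universally achievable exactly when $M_1,M_2\ge N$.*

*Proof:* If $M_1,M_2\ge N$, take injective matrices. Otherwise, for any $A_1,A_2$ there is $(u,w)\ne0$ with $A_1u=0$ and $A_2w=0$. Choose a $K$-sparse $h$ with one tap larger than the sum of the magnitudes of the others. Then $C(h)$ is invertible, so $w=C(h)v$ for some $v$. The pairs

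$$
\big(v+u,\;C(h)(v+u)\big)\quad\text{and}\quad\big(v-u,\;C(-h)(v-u)\big)
$$

belong to $\mathcal X$ and differ by $2(u,w)$, so they are competitors. ∎

## 4. ALMOST SURE RECOVERY

Now let $x$ be drawn from a Borel probability distribution $P$ on $\mathcal X$.

**Definition 3 (Almost Sure Achievability [1])** *The pair $(M_1,M_2)$ is almost surely achievable if $P(B(A_1,A_2))=0$ for some $A_1,A_2$.*

The statement in [1] leaves $P$ unspecified, and its derivation appeals to a continuous distribution to avoid division by zero. We make the assumption explicit:

$$
C(x_2)\ \text{is invertible almost surely.} \tag{3}
$$

Equivalently, $x_2$ almost surely has no zero DFT coefficient.

Condition (3) holds whenever $x_1$ has a density on $\mathbb R^N$ and the vector of taps has a density on $\mathbb R^K$. The support may have any distribution, and no independence is needed. Indeed, $\det C(x_1)$ is a polynomial in $x_1$, and for each support $\det C(h)$ is a polynomial in the taps. Both equal $\pm1$ at a standard basis vector, so they vanish only on sets of measure zero, and (2) gives (3).

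Nothing is assumed about competitors, which range over all of $\mathcal X$.

### 4.1. Distributed Sensing with Generic Matrices

The scheme is to draw $A_1$ and $A_2$ once, for instance with independent Gaussian entries, and to keep them fixed. Call a set *null* if it has Lebesgue measure zero. The analysis rests on a fact from calculus:

> $(*)$ If $p<q$, a continuously differentiable map from an open subset of $\mathbb R^p$ into $\mathbb R^q$ has a null image.

To see this, write the domain as a countable union of closed cubes, on each of which the map is Lipschitz. Cutting such a cube into $k^p$ equal cubes covers its image by $k^p$ balls of radius $O(1/k)$. Their total volume is $O(k^{p-q})$, which tends to zero.

**Proposition 2** *Assume (3). The pair $(M_1,M_2)$ is almost surely achievable if*

$$
M_1,M_2\ge\min\{K+1,N\},\qquad M_1+M_2\ge\min\{N+K+1,2N\}, \tag{4}
$$

*and in particular if it satisfies (1). Moreover, $P(B(A_1,A_2))=0$ for almost every $(A_1,A_2)$ of these sizes.*

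*Proof:* Fix $x\in\mathcal X$ with $C(x_2)$ invertible. We show that the pairs $(A_1,A_2)$ for which $x$ has a competitor form a null subset of $\mathbb R^L$, where $L=(M_1+M_2)N$. Rank-deficient matrices form a null set, so we may suppose that $A_1$ and $A_2$ have full rank.

Let $x'$ be a competitor with filter $h'$, and put $u_i=x_i'-x_i$, so that $A_iu_i=0$. If $u_i\ne0$, then $M_i<N$. There are three cases.

1. *Only $u_2$ is non-zero.* Then $x'=(x_1,\,C(h')x_1)$ is given by the $K$ taps of $h'$. By (4), $M_2>K$.
2. *Only $u_1$ is non-zero.* Then $C(h')C(x_1')=C(x_2)$ by (2), so $C(h')$ is invertible. Hence $x'=(C(h')^{-1}x_2,\,x_2)$ is again given by the $K$ taps. By (4), $M_1>K$.
3. *Both are non-zero.* Then $x'=(x_1',\,C(h')x_1')$ is given by $N+K$ numbers. Since $M_1+M_2<2N$, (4) yields $M_1+M_2>N+K$.

In each case, once the support of $h'$ is fixed, $x'$ is a rational function of some number $d$ of parameters, while the matrices $A_i$ with $u_i\ne0$ have $m>d$ rows in total.

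For each such $i$, choose an index $n_i$ with $u_i[n_i]\ne0$. Writing $a_{i,n}$ for column $n$ of $A_i$, we solve $A_iu_i=0$ for one column:

$$
a_{i,n_i}=-\sum_{n\ne n_i}\frac{u_i[n]}{u_i[n_i]}\;a_{i,n}. \tag{5}
$$

This expresses $m$ entries of $(A_1,A_2)$ in terms of the other $L-m$ entries and the $d$ parameters. Thus $(A_1,A_2)$ lies in the image of a rational map of $L-m+d<L$ variables, defined on the open set where its denominators are non-zero. By $(*)$, this image is null. As $x$ is fixed, the map depends only on the case, the support of $h'$ and the indices $n_i$. There are finitely many such choices, which proves the claim.

By (3), the claim applies to $P$-almost every $x$. Fubini's theorem¹ now gives $P(B(A_1,A_2))=0$ for almost every $(A_1,A_2)$. ∎

¹ The set of $(x,A_1,A_2)$ with $x\in B(A_1,A_2)$ is Borel. It is the projection of a set of tuples $(x,h,x',h',A_1,A_2)$ described by finitely many polynomial conditions $f=0$ or $f\ne0$. That set is a countable union of compact sets, and hence so is its projection.

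### 4.2. Comparison with the Fourier Argument

The proof in [1] divides DFT coefficients, extends the quotients by conjugate symmetry, and uses the rank of a Toeplitz matrix to identify the filter. It then allocates the remaining frequencies and counts the real values sent. If only uniqueness is wanted, the Toeplitz step can be replaced by the usual Vandermonde argument, but the other steps remain and the threshold is still $2K+1$.

The allocation also depends on parity. For odd $N$, each sensor in that scheme sends an odd number of real values. A point of (1) such as $(M_1,M_2)=(4,4)$, with $N=5$ and $K=1$, therefore needs a further argument that splits a complex coefficient between the sensors.

The proof above uses no transform, no separate identification of the filter and no allocation. Equation (5) treats all points of (4) at once, including those for which [1] calls for a second argument and those excluded by its parity condition. On the other hand, the scheme of [1] has explicit matrices and an efficient decoder. Definition 3 does not require these, and our proof does not supply them.

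### 4.3. The Assumption on the Distribution

Some assumption on the filter is necessary, even for (1). Let $N=12$ and $K=2$, let $x_1$ be Gaussian, and let $h$ have the taps $h[0]=h[6]=1$. The pair $(5,12)$ satisfies (1). However, $\ker C(h)$ has dimension $6$, so it contains some $u\ne0$ with $A_1u=0$. Then $(x_1+u,x_2)$ is always a competitor of $(x_1,x_2)$.

The scheme of [1] needs only the DFT coefficients by which it divides to be non-zero, whereas (3) concerns all frequencies. Both conditions hold when the input and the taps have densities.

Our count also tolerates a few zeros. Suppose that $C(x_2)$ has rank at least $N-z$ almost surely. Only case 2 changes. There, $C(h')$ has a non-zero minor of size $N-z$, so Cramer's rule gives $x_1'$ as a rational function of the taps and of $z$ of its own entries. There are finitely many minors, and the proof goes through with $d=K+z$, provided that (4) is supplemented by $M_1\ge\min\{K+z+1,N\}$. In particular, the original region (1) is achievable as soon as $x_2$ almost surely has at most $K$ zero DFT coefficients.

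## 5. CONCLUSIONS

The almost sure recovery theorem of Roy, Hormati, Lu and Vetterli follows from counting the parameters of a competitor and solving for at most one column of each sampling matrix. Under condition (3), and thus whenever the input and the taps have densities, the same count gives the larger region (4) for all $1\le K\le N$. Efficient decoding and robustness to noise at these smaller numbers of measurements are not addressed here.
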